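# A Four-Lane Example for the Sharir-Welzl Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matoušek showed that there are basis-regular LP-type problems of combinatorial dimension $d$ with $2d$ constraints on which the Sharir-Welzl algorithm, started from a random $d$-element basis, takes expected time $\Omega(e^{\sqrt{2d}}/d^{1/4})$. We give a short, self-contained proof. Our examples belong to his family of abstract problems, but they are described by a walk on four lanes, and the effect of both recursive calls can be read off from this walk. They also yield the larger bound $\Omega(e^{\sqrt{8d/3}}/\sqrt d)$, so that no precise asymptotic analysis is needed.

## 1 Introduction

The randomized algorithm of Sharir and Welzl [SW92] solves linear programs in subexponential expected time [MSW96], as does a closely related algorithm of Kalai [Kal92]. Its analysis rests on three axioms, which define the class of basis-regular LP-type problems. Matoušek [Mat92, Theorem 5.2] proved that these axioms cannot give a much better bound. To each strictly lower triangular $d\times d$ matrix $A$ over $Z_2$ he assigned a problem $P_A$ of combinatorial dimension $d$ with $2d$ constraints. He showed that for some $A$, the expected running time from a random $d$-element basis is $\Omega(e^{\sqrt{2d}}/d^{1/4})$. Gärtner [Gär02] later restated the examples and the lower bound in the language of cubes; see also [WG21].

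Matoušek's proof takes $A$ uniformly at random and translates the algorithm into a process that flips the bits of a vector. The flips are governed by a second matrix, defined recursively from $A$. One shows that this matrix is uniformly distributed as well, and that the relevant bits stay independent of it as the algorithm proceeds. The resulting recurrence has a solution of exactly the claimed order, so it has to be estimated to within a constant factor. In [Mat92] this is done by means of a generating function and computer algebra.

Here we use a much smaller collection of problems $P_A$. A walker moves along four lanes, and a constraint is a barrier between two of them. The first recursive call amounts to exchanging the names of two lanes, and the second one starts from the barriers along a single lane. No matrix appears in the analysis, and the only independence needed is that of the random choices defining the example. The probability of making the second call, which is $1/2$ for a uniform matrix, becomes $2/3$ after the first basis change. This is the probability that a random splitting of four lanes into two pairs separates two given lanes. The gain raises the exponent from $\sqrt{2d}$ to $\sqrt{8d/3}$, and so a rough estimate of one term of a sum finishes the proof.

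The family $P_A$, the averaging over a random problem, and the shape of the recurrence (including the observation that a basis change at position $i$ freezes the first $i$ positions) are due to Matoušek. The binomial sum solving such recurrences is also known; see [Gär02] and [FHZ14, Lemma 4.1]. Our contribution is the four-lane example and its analysis. We are not aware of an earlier lower bound for the problems $P_A$ with an exponent larger than $\sqrt{2d}$.

## 2 The algorithm and the problems $P_A$

This section contains the definitions, in the form used in [Mat92]. Let $H$ be a finite set of *constraints*, and let $w$ assign to each subset of $H$ a *value* in a linearly ordered set. A constraint $h$ *violates* a set $G$ if $w(G\cup\{h\})>w(G)$. A set is a *basis* if all its proper subsets have smaller value, and a *basis for* $G$ is a basis $B\subseteq G$ with $w(B)=w(G)$. The largest size of a basis is the *combinatorial dimension*. We call $(H,w)$ a *basis-regular LP-type problem* with respect to a value $w_0$ if the following hold.

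> **Monotonicity.** If $F\subseteq G$ and $w(F)\ge w_0$, then $w(F)\le w(G)$.
>
> **Locality.** If $F\subseteq G$ and $w(F)=w(G)\ge w_0$, then every constraint violating $G$ violates $F$.
>
> **Basis regularity.** All bases of value at least $w_0$ have size equal to the combinatorial dimension.

The algorithm receives a set $G\subseteq H$ and a basis $B\subseteq G$ of value at least $w_0$.

```
function LpType(G, B)
    if G = B then return B
    pick h in G \ B uniformly at random
    B' := LpType(G \ {h}, B)             (first call)
    if h does not violate B' then return B'
    B'' := a basis for B' ∪ {h}          (basis change)
    return LpType(G, B'')                (second call)
```

It terminates, since a first call shrinks $G$ and a basis change raises the value. By induction on the recursion, no constraint of $G$ violates the returned basis. A *run from $B$* means the call `LpType`$(H,B)$. The *cost* of a call is the expected number of basis changes made during it, which is a lower bound for its expected running time.

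For a strictly lower triangular $d\times d$ matrix $A=(a_{ij})$ over $Z_2$, the problem $P_A$ has the $2d$ constraints

$$x_i\ \ge\ \sum_{j<i}a_{ij}x_j+p\qquad (i=1,\dots,d;\ \ p=0,1). \tag{1}$$

The right-hand side is computed in $Z_2$, and $0<1$. A set of constraints is *complete* if it contains at least one of the two constraints for each $i$. The value of a complete set is its lexicographically smallest solution $x\in Z_2^d$, and all other sets have value $-\infty$. Vectors are compared lexicographically, and $w_0=(0,\dots,0)$.

## 3 An example with four lanes

Take four *lanes*, one of which is called $0$. A *road* of length $d$ consists of *levels* $1,\dots,d$, on each of which the lanes are split into two pairs in one of the three possible ways. Our constraint set $H$ consists of these $2d$ pairs, where pairs on different levels count as distinct. One may picture a constraint as a barrier between its two lanes.

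Let $G\subseteq H$ be complete, that is, let it contain a pair from every level. The *walk of $G$* starts in lane $0$ and passes the levels in order. On level $i$ it *meets* the pair containing its current lane.

- If this pair belongs to $G$, the walk stays in its lane and records $x_i=1$.
- Otherwise it *crosses* to the other lane of the pair and records $x_i=0$.

We put $w(G)=(x_1,\dots,x_d)$. Incomplete sets get the value $-\infty$.

**Lemma 3.1** *Every road of length $d$ defines a basis-regular LP-type problem of the form $P_A$ and of combinatorial dimension $d$. Its $d$-element bases are the sets with exactly one pair from each level. A pair $h$ violates such a basis $B$ if and only if $h\notin B$ and the walk of $B$ meets $h$. The basis change then puts $h$ in place of the other pair on its level.*

**Proof:** Add a pair $h\notin G$ on level $i$ to a complete set $G$. If the walk of $G$ does not meet $h$, nothing changes. If it does, then $x_1,\dots,x_{i-1}$ are unchanged and $x_i$ rises from $0$ to $1$. This proves monotonicity, and the violation criterion for all complete sets. Locality follows because the value determines the walk.

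If a complete set contains both pairs of a level, the one not met by its walk can be dropped without changing the value. If it has one pair per level, all its proper subsets have value $-\infty$. So the bases are the sets with one pair per level and the empty set. This gives basis regularity and the dimension. It also gives the basis change, since $B\cup\{h\}$ contains just one $d$-element basis besides $B$.

To obtain the form $P_A$, identify the lanes with the elements of $Z_2^2$. Let $\{0,v_i\}$ be the pair containing $0$ on level $i$, and let $\ell_i$ be the linear form with this kernel. The two pairs of level $i$ have indicator functions $\ell_i+1$ and $\ell_i$, and crossing on this level adds $v_i$ to the lane. A walk that has recorded $x_1,\dots,x_{i-1}$ thus reaches level $i$ in lane $s_i=\sum_{j<i}(1+x_j)v_j$. Read a pair $h$ of level $i$ as the inequality $x_i\ge \mathbf 1_h(s_i)$. These are exactly the constraints (1) with $a_{ij}=\ell_i(v_j)$. The smallest solution of a complete set $G$ is found by setting $x_1,x_2,\dots$ in turn to $0$ unless a constraint forces $1$. The latter happens when the pair containing $s_i$ lies in $G$, which is the rule of the walk. $\square$

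## 4 The running time on a random road

For a lane $t$, let $B_t$ be the basis consisting of all pairs that contain $t$. Both recursive calls turn out to be runs on shorter roads.

**Lemma 4.1** *Suppose that a run from a basis $B$ on a road of length $d$ begins by picking the pair $h$ on level $i$.*

*(i) The first call has the same cost as the run obtained by deleting level $i$ and interchanging the two lanes of $h$ on all later levels, both in the road and in $B$.*

*(ii) If $0\notin h$, the run ends after the first call. If $h=\{0,u\}$, a basis change follows, and the second call has the same cost as the run from $B_u$ on the road formed by levels $i+1,\dots,d$.*

**Proof:** (i) During the first call no pair of level $i$ can be picked, and every basis contains the other pair of that level rather than $h$. For the walks of these bases, level $i$ just interchanges the two lanes of $h$. Deleting the level and renaming these two lanes from there on preserves which of the remaining pairs each walk meets. By Lemma 3.1, it therefore preserves all violation tests and basis changes.

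(ii) No pair other than $h$ violates the basis $B'$ returned by the first call, so the walk of $B'$ can cross only at $h$. In particular it reaches level $i$ in lane $0$. If $0\notin h$, it does not meet $h$ and the run ends. If $h=\{0,u\}$, then $h$ violates $B'$, and the walk crosses to lane $u$ and remains there. All other pairs that it meets belong to $B'$. Hence $B''$ consists of the pairs containing $0$ on levels $1,\dots,i$ and the pairs containing $u$ on the later levels.

While the current basis contains these first $i$ pairs, its walk stays in lane $0$ through level $i$, and no pair on levels $1,\dots,i$ violates it. So these pairs never leave the basis. A call that picks a pair on one of the first $i$ levels merely discards it, recurses with the same basis, and returns the result. If we ignore such calls, each pick is uniform among the available pairs on levels $i+1,\dots,d$. What remains is the run from $B_u$ on those levels. $\square$

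Now choose the splittings of the $d$ levels independently and uniformly. Let $R(d)$ be the average cost of a run from a uniformly random $d$-element basis. Let $T(d)$ be the average cost of a run from $B_t$ with $t\ne0$; by symmetry it does not depend on $t$. We have $R(0)=T(0)=0$.

In either kind of run there is one pair to pick on each level, so the level $i$ of the first pick is uniform and independent of the road and the basis. Condition on $i$ and on the picked pair $h$. The other levels are still independent and uniform, and so are their basis pairs if the basis is random. The renaming in Lemma 4.1(i) preserves this distribution. If the basis is $B_t$, then $t\notin h$, so the renamed basis is again $B_t$. The first call therefore has average cost $R(d-1)$ or $T(d-1)$, respectively. By Lemma 4.1(ii), the rest of the run contributes $1+T(d-i)$ if $0\in h$, and nothing otherwise.

For a random basis, $0\in h$ has probability $1/2$, whatever $i$ is. For $B_t$ we have $0\in h$ unless level $i$ pairs $0$ with $t$, so the probability is $2/3$. Writing $j=d-i$, we get

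$$R(d)=R(d-1)+\frac1{2d}\sum_{j=0}^{d-1}\bigl(1+T(j)\bigr),\qquad T(d)=T(d-1)+\frac2{3d}\sum_{j=0}^{d-1}\bigl(1+T(j)\bigr). \tag{2}$$

Comparing the increments shows that $R(d)=\frac34T(d)$. The second recurrence has the solution

$$1+T(d)=\sum_{k\ge0}\binom dk\frac{(2/3)^k}{k!}. \tag{3}$$

Indeed, (3) is true for $d=0$. If it holds below $d$, then (2) and the identity $\sum_{j<d}\binom jk=\binom d{k+1}=\frac d{k+1}\binom{d-1}k$ give

$$T(d)-T(d-1)=\sum_{k\ge0}\binom{d-1}k\frac{(2/3)^{k+1}}{(k+1)!},$$

and (3) follows for $d$ by Pascal's rule.

One term of (3) is enough. For $d\ge6$ take $k=\lfloor\sqrt{2d/3}\rfloor-1\ge 1$. From $(k+1)^2\le 2d/3$ we get $\frac23(d-k)\ge k^2$. Together with $\binom dk\ge (d-k)^k/k!$ and Stirling's formula, this yields

$$\binom dk\frac{(2/3)^k}{k!}\ \ge\ \left(\frac{k^k}{k!}\right)^2=\Omega\!\left(\frac{e^{2k}}{k}\right)=\Omega\!\left(\frac{e^{\sqrt{8d/3}}}{\sqrt d}\right).$$

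Since $R(d)$ is an average over roads, on some road the cost from a random basis is at least $R(d)$. In view of Lemma 3.1, we have proved the following.

**Theorem 4.2** *For every $d\ge1$, some problem $P_A$ has the following properties. It is a basis-regular LP-type problem with $2d$ constraints and combinatorial dimension $d$, and the Sharir-Welzl algorithm, started from a uniformly random $d$-element basis, makes at least*

$$\frac34\sum_{k=1}^d\binom dk\frac{(2/3)^k}{k!}=\Omega\!\left(\frac{e^{\sqrt{8d/3}}}{\sqrt d}\right)$$

*basis changes on it in expectation. In particular, since $8/3>2$, the expected running time is $\Omega(e^{\sqrt{2d}}/d^{1/4})$.* $\square$

## 5 Discussion and open problems

The $d$-element bases of $P_A$ are the vertices of a cube with an acyclic unique sink orientation, on which the Sharir-Welzl algorithm is known as Random-Facet [Gär02, WG21]. Gärtner proved that Random-Facet makes at most $e^{2\sqrt d}$ steps in expectation on every such cube. The coefficient of $\sqrt d$ in the worst-case exponent thus lies between $\sqrt{8/3}\approx1.63$ and $2$. We do not know its value, even for the problems $P_A$.

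Hansen and Zwick [HZ26] recently gave a different algorithm, which finds the sink of any acyclic unique sink orientation of the $d$-cube with an expected number of at most $e^{\sqrt{(2+o(1))d}}$ queries. A lower bound with exponent $\sqrt{2d}$ leaves open whether Random-Facet achieves this bound too. Theorem 4.2 shows that it does not.

Like the original theorem, ours concerns abstract problems and gives no lower bound for linear programs; for such bounds see [FHZ14]. It also obtains the slow example by averaging. It would be interesting to know whether an explicit road, perhaps a periodic one, is equally slow.
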